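# Necessary learning rates for forecast evaluation over convex classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal scores support root-$n$ inference on the population risk of a forecast when the forecast and its correction are learned faster than $n^{-1/4}$. For smooth losses, higher-order corrections can relax this requirement. We show that the forecast rate can be relaxed by only logarithmic factors when a conditional mean is evaluated under asymmetric squared loss, or under absolute loss with bounded conditional densities. Observations are independent, outcomes are bounded, the mean lies in a known bounded class, and errors are worst-case over predictor distributions.

For every convex class, the minimax error for the risk is $n^{-1/2}$ plus the minimax mean squared error for learning the mean. This holds with the predictor distribution and the correction known, up to a factor $\log^3 n$, or $\log^2 n$ for absolute loss. Nonconvex classes obey the same law, with a larger logarithmic factor, once combinations of order $\log\log n$ members are admitted. An example attains a gain of $(\log n/\log\log n)^2$, so the exponent for absolute loss is sharp. Conversely, for a fixed class learnable at rate $n^{-1/4}/\log n$, root-$n$ estimation needs no condition on the correction.

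## 1 Introduction

A mean forecast is often judged by a criterion other than the squared error used to fit it. Overprediction may cost more than underprediction, or accuracy may be reported as mean absolute error. Quaini (2026) develops inference for population risks under such a mismatch, with asymmetric squared loss as a leading example. His corrected score has mean error of order $a_n^2+a_nc_n$, where $a_n$ is the forecast error and $c_n$ is the error in the representer that defines the correction. His Gaussian limit requires
$$
\sqrt n\,(a_n^2+a_nc_n)\to0. \tag{1}
$$

We ask how much of (1) a different procedure could avoid. Under squared loss, much of it is avoidable. With a known predictor distribution, the risk of a mean of smoothness $s$ in $p$ variables is root-$n$ estimable for $s\ge p/4$, whereas (1) needs $s>p/2$. This is the familiar advantage of second-order estimators (Bickel and Ritov, 1988; Robins et al., 2008). Kong and Valiant (2018) estimate the risk of a linear predictor from samples too small to learn it. Chernozhukov and Shi (2026) develop higher-order corrections for smooth nonlinear functionals of machine learning regressions. One might therefore expect any class with enough structure to permit a polynomial improvement on (1).

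Our main result is that no convex class does, once the squared loss is asymmetric. For bounded outcomes, and in the worst case over predictor distributions, the error in evaluating the mean is at least the squared error in learning it, up to logarithms. The bound holds for independent data with the predictor distribution and representer supplied, so it isolates the term $a_n^2$. It extends to any bounded class, including neural networks, after admitting combinations of order $\log\log n$ members. It also holds for absolute loss with bounded conditional densities and a zero representer. Thus a fast-rate condition of the kind used by Escanciano and Parra (2024) is needed for that loss even when no correction is required.

The term $a_nc_n$ has a different status. For a fixed class learnable slightly faster than $n^{-1/4}$, balancing weights in the manner of Hirshberg and Wager (2021) give root-$n$ estimation from independent data with an arbitrary unknown representer. The two results together identify, up to logarithms, the fixed convex classes that admit root-$n$ evaluation.

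The closest lower bounds are structure-agnostic. Balakrishnan et al. (2023), Jin and Syrgkanis (2025) and Liu et al. (2026) establish minimax optimality of first-order corrections when the nuisance ranges over a full ball around a pilot estimate. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain sharp worst-case rates in partially linear models given budgets for approximation and estimation error. Such results leave open what can be done for a specified class. Indeed, the structure-agnostic bound also holds under squared loss, where particular classes permit much faster rates. Here the class is given in advance, and the procedure may exploit it without computational limits.

The proofs use several established ideas. Moment matching for nonsmooth functionals comes from Lepski et al. (1999) and Cai and Low (2011). Nemirovski (2000) gives smoothness thresholds for worst-case functionals. Shattering enters the lower bounds of Mou et al. (2022) for linear functionals, and the comparison of testing with learning in Blais et al. (2021). We also adapt a counting argument of Alon et al. (1997). The new ingredients are a family of outcome laws whose risk alternates while the representer stays exactly constant, and a reduction that embeds this family in any class of the stated kind that is hard to learn.

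### 1.1 Notation

Write $x_+=\max(x,0)$, $\|f\|_\mu$ for the $L^2(\mu)$ norm, and $\mathrm{TV}$ for total variation distance. A *design* is a distribution for the predictors. Positive constants $c,C$ may vary from line to line and depend only on the loss unless stated otherwise. In particular, they do not depend on the class. The relations $\lesssim$ and $\asymp$ hide such constants.

Section 2 defines the two errors being compared, and Section 3 states the main results. Section 4 gives applications and examines the hypotheses. Appendix A records a measurability condition and the cited results. All proofs are in the supplement that follows it.

## 2 Population framework

### 2.1 Forecasting classes and risk targets

Let $\mathcal F$ be a nonempty class of functions from a predictor space $\mathcal X$ to $[-1,1]$, satisfying Assumption A1. The class may change with the sample size. Let $\mathcal P(\mathcal F)$ contain all laws of $(X,Y)$ with $|Y|\le2$ and conditional mean $m=E(Y\mid X=\cdot\,)\in\mathcal F$. Observations are independent draws from one such law. The target is
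$$
\theta(P)=E\,\ell\{Y,m(X)\}.
$$

We consider two losses, each with an associated exponent $\gamma$.

* **Asymmetric squared loss** ($\gamma=3$). Here $\ell(y,z)=(y-z)^2+\kappa(z-y)_+^2$ for a fixed $\kappa>0$, as in Example 1 of Quaini (2026). The model is $\mathcal P_\ell(\mathcal F)=\mathcal P(\mathcal F)$.
* **Absolute loss** ($\gamma=2$). Here $\ell(y,z)=|y-z|$. The model $\mathcal P_\ell(\mathcal F)$ consists of the laws in $\mathcal P(\mathcal F)$ under which $Y$ has a conditional density bounded by one.

Let $\dot\ell$ be the derivative in $z$, equal to $\operatorname{sign}(z-y)$ for absolute loss. In both models, the conditional risk $z\mapsto E\{\ell(Y,z)\mid X\}$ has the uniformly Lipschitz derivative $E\{\dot\ell(Y,z)\mid X\}$. With the representer $\alpha_P(X)=E[\dot\ell\{Y,m(X)\}\mid X]$, Taylor's formula gives
$$
\big|E\{\ell(Y,f)+\alpha_P\,(Y-f)\}-\theta(P)\big|\le C\|f-m\|_{P_X}^2. \tag{2}
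$$
This is the mean-error bound behind (1), with $c_n=0$.

### 2.2 Learning error and evaluation error

The minimax learning error from $n$ observations is
$$
\mathcal L_n(\mathcal F)=\inf_{\hat f}\ \sup_{P\in\mathcal P(\mathcal F)}E\|\hat f-m\|_{P_X}^2 .
$$
The learner need not take values in $\mathcal F$. This quantity plays the role of the best attainable $a_n^2$.

The minimax evaluation error from $N$ observations, with the design and representer supplied, is
$$
\mathcal R_N(\mathcal F)=\sup_{\mu,\alpha}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_\ell(\mathcal F):\ P_X=\mu,\ \alpha_P=\alpha}E|\hat\theta-\theta(P)| .
$$
The outer supremum is over pairs that occur in the model. A lower bound on $\mathcal R_N$ also applies when $\mu$ and $\alpha$ are unknown. It applies as well to any time series model containing these independent laws, whatever the refitting schedule.

## 3 Limits of estimation and inference

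### 3.1 Evaluation is nearly as hard as learning

For a class $\mathcal G$, let $\operatorname{co}_K(\mathcal G)$ denote the convex combinations of at most $K$ of its members.

**Theorem 1 (Minimax evaluation error).** *Consider either loss in Section 2.1, and suppose that one of the following holds.*

1. *The class $\mathcal F$ is convex. Put $\Delta_n=\mathcal L_n(\mathcal F)/\log^\gamma n$.*
2. *$\mathcal F=\operatorname{co}_K(\mathcal G)$, where $\mathcal G$ is any class as in Section 2.1 and $K\ge\log_2\log_2n+6$. Put $\Delta_n=\mathcal L_n(\mathcal F)/(K\log^{\gamma+1}n)$.*

*There are constants $c,C,n_0$, depending only on the loss, such that for $n\ge n_0$,*
$$
c\,(n^{-1/2}+\Delta_n)\ \le\ \mathcal R_{2n}(\mathcal F)\ \le\ C\{n^{-1/2}+\mathcal L_n(\mathcal F)\}. \tag{3}
$$

The upper bound is attained by training a minimax learner on $n$ observations and averaging the score in (2) over the remainder. That first-order procedure is therefore within a logarithmic factor of optimal for each convex class separately.

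Longer training samples are covered by applying (3) with $T$ in place of $n$. With $T\ge n$ training observations and $n$ evaluation observations, a uniform error of order $n^{-1/2}$ over a convex class requires
$$
\sqrt n\,\mathcal L_T(\mathcal F)\lesssim\log^\gamma T.
$$
The same requirement holds for a risk difference against a fixed bounded benchmark, because a sample mean estimates the benchmark's risk.

**Corollary 1 (Tests and confidence intervals).** *In Theorem 1, suppose $\Delta_n\ge n^{-1/2}$. There are a design, a constant representer, and values $\theta_-,\theta_+$ with $\theta_+-\theta_-\ge c\Delta_n$, such that the following hold in the corresponding submodel with $2n$ observations.*

1. *Every level-$\tau$ test of $\theta=\theta_-$ has power at most $\tau+C/n$ at some law with $\theta=\theta_+$.*
2. *Every interval with uniform coverage $1-\tau$ has length at least $c\Delta_n$ with probability at least $1-2\tau-C/n$ under some law.*

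*For absolute loss the representer is zero. Under all laws used in the construction, the oracle corrected score has variance at least $c$.*

The obstruction is thus separate from the covariance degeneracy that Quaini (2026) excludes.

To see its source, note that a slowly learned class contains many locations at which the mean can move almost freely within its sampling error. We let the mean at each location range over a lattice with order $\log n$ points, and add a fixed oscillation to the outcome density near that lattice. The oscillation contributes a cosine to the conditional risk and a sine to its derivative. On the lattice the sine vanishes, so the representer reveals nothing, while the cosine records the parity of the lattice point. The likelihood of one observation is cubic in the lattice index. Even and odd binomial priors agree on polynomials of high degree, so the data cannot distinguish them.

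### 3.2 Unknown representers

**Theorem 2 (Estimation without a representer rate).** *Consider either loss. Let $\mathcal F$ be a fixed class, not necessarily convex, such that*
$$
\mathcal L_N(\mathcal F)\le AN^{-1/2}\log^{-2}N\qquad\text{for all }N\ge2. \tag{4}
$$
*There is an estimator based on $3n$ independent observations, using neither the design nor the representer, with*
$$
\sup_{P\in\mathcal P_\ell(\mathcal F)}E|\hat\theta-\theta(P)|\le C_An^{-1/2}.
$$
*The constant depends only on $A$ and the loss.*

Markov's inequality then gives uniformly valid intervals with length of order $n^{-1/2}$. We do not claim a Gaussian limit or an efficient algorithm for this estimator.

**Corollary 2 (The root-$n$ boundary).** *For a fixed convex class and either loss, uniform root-$n$ estimation of $\theta$ is possible if $\mathcal L_n=O(n^{-1/2}\log^{-2}n)$, and only if $\mathcal L_n=O(n^{-1/2}\log^\gamma n)$. Both statements hold whether or not the design and representer are supplied.*

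## 4 Forecasting classes and scope

### 4.1 Smooth, sparse and neural forecasts

The design constructed for Theorem 1 is discrete. For smoothness classes the uniform design suffices.

**Corollary 3 (Smooth conditional means).** *Let $\mathcal F$ be the unit Hölder ball of order $s>0$ on $[0,1]^p$, with the uniform design and a known representer. For either loss and large $n$, the minimax evaluation error lies between*
$$
c\{n^{-1/2}+n^{-2s/(2s+p)}\log^{-\gamma}n\}\quad\text{and}\quad C\{n^{-1/2}+n^{-2s/(2s+p)}\},
$$
*with constants depending also on $s$ and $p$. Root-$n$ estimation is therefore impossible for $s<p/2$. For $\kappa=0$, it is possible whenever $s\ge p/4$.*

Any fixed asymmetry, however small, doubles the smoothness threshold.

The second case of Theorem 1 covers nonconvex procedures. Among predictors with values in $[-1,1]$, a combination of $K$ linear predictors with $s$ nonzero coefficients has at most $Ks$. A combination of $K$ networks of width $W$ with linear output layers is a network of the same depth and width $KW$. Evaluating the larger class is thus at least as hard, up to logarithms, as learning the smaller one, and $K$ need only be of order $\log\log n$.

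### 4.2 The logarithmic factor and the hypotheses

**Proposition 1 (Attainable improvements).** *Let $\mathcal X=\{1,\dots,\lceil n^{3/4}\rceil\}$. Let $\mathcal C_n$ contain all functions with values in $[-n^{-1/8},n^{-1/8}]$, and let $\mathcal V_n$ contain those with values $\pm n^{-1/8}$. Both classes have $\mathcal L_n\asymp n^{-1/4}$. For large $n$:*

1. *Under either loss, $\mathcal R_{2n}(\mathcal C_n)\lesssim n^{-1/4}(\log\log n/\log n)^2$.*
2. *Under either loss, $\mathcal R_{2n}(\mathcal V_n)\lesssim n^{-1/2}$.*
3. *If $\kappa=0$, then $\mathcal R_{2n}(\mathcal C_n)\lesssim n^{-1/2}$. If $\kappa>0$ and the model is restricted to conditional densities bounded by one, the evaluation error over $\mathcal C_n$ is $O(n^{-3/8})$.*

By the first part and Theorem 1, the largest gain over $n^{-1/2}+\mathcal L_n$ among convex classes is $(\log n)^{2+o(1)}$ for absolute loss. For asymmetric squared loss the exponent lies between two and three, and we have not determined it.

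The second part shows that convexity cannot simply be deleted. The third shows that the result for squared loss needs both asymmetry and the possibility of concentrated outcomes. The asymmetric-loss example of Quaini (2026) imposes no density bound and includes discrete outcomes.

## 5 Conclusion

For convex classes of bounded mean forecasts, the squared learning error in the orthogonal remainder is unavoidable up to logarithms under the two losses studied here. Neither the structure of the class nor exact knowledge of the correction removes it. For a fixed class satisfying (4), the product error can instead be avoided with independent data.

The general lower bound is a worst case over designs and outcome laws. It does not assert hardness for every design, and in particular does not cover the sub-Gaussian lasso model of Quaini (2026). Nor does it cover his state-weighted and cost-weighted squared losses, which are polynomial in the forecast.

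## Appendix A. Technical conditions

**Assumption A1 (Measurability).** The space $\mathcal X$ is standard Borel and all functions in the class are Borel. The class has a countable subclass such that every member is a pointwise limit of a sequence from that subclass.

The assumption passes from $\mathcal G$ to $\operatorname{co}_K(\mathcal G)$ by using rational weights.

A class *$\varepsilon$-shatters* $x_1,\dots,x_d$ if there are levels $h_i$ such that, for each $\sigma\in\{-1,1\}^d$, some member satisfies $\sigma_i\{f(x_i)-h_i\}\ge\varepsilon$ for all $i$. Besides the Fano and Assouad inequalities (Tsybakov, 2009), we use three published results.

**(F1)** (Mendelson and Vershynin, 2003, Theorem 1.) For a class bounded by one, a probability measure $\mu$ and $0<\varepsilon<1$, the $L^2(\mu)$ covering number at radius $\varepsilon$ is at most $(2/\varepsilon)^{Cd}$. Here $d$ is the largest size of a $c\varepsilon$-shattered set, and $c,C$ are absolute.

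**(F2)** (van der Vaart and Wellner, 1996, Theorem 2.14.1.) Suppose a class is bounded by one and satisfies Assumption A1. Suppose its $L^2(Q)$ covering numbers are at most $\exp H(\varepsilon)$ for all finitely supported $Q$. Then the empirical measure $\mathbb P_n$ of an independent sample from $P$ satisfies
$$
E\sup_f|(\mathbb P_n-P)f|\le Cn^{-1/2}\int_0^1\{1+H(\varepsilon)\}^{1/2}d\varepsilon .
$$

**(F3)** (DeVore and Lorentz, 1993, Chapters 4 and 7.) Convolving $g(\cos t)$ with a Jackson kernel defines a linear map $\mathcal J_D$ from $C[-1,1]$ to polynomials of degree at most $D$. It satisfies
$$
\|\mathcal J_Dg\|_\infty\le\|g\|_\infty,\qquad \|g-\mathcal J_Dg\|_\infty\le CD^{-2}\{\|g'\|_\infty+\operatorname{Lip}(g')\}.
$$
By Bernstein's ellipse bound and Cauchy's formula, a polynomial of degree $D$ bounded by one on $[-1,1]$ has coefficients bounded by $3^D$.

# Supplement

## S1 Indistinguishable laws with different risks

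Let $J$ be the smallest even integer with $J\ge4\log_2n$. Define
$$
(\bar\alpha,\bar\theta,\bar c)=
\begin{cases}
\big(3\kappa/8,\ 7(2+\kappa)/48,\ \kappa/(2\pi^3)\big)&\text{for asymmetric squared loss},\\
\big(0,\ 1/2,\ \pi^{-2}\big)&\text{for absolute loss}.
\end{cases}
$$

**Lemma S1 (Outcome laws).** *There are absolute constants $w_0\in(0,1/8]$ and $C_0$ with the following property. Let $w\in[0,w_0]$, let $j$ be an integer with $|j|\le J$, put $u_j=wj/J$, and let $|u-u_j|\le w_0$. There are probability laws $B_w$ and $Q_{w,j,u}$ on $[-1,1]$, measurable in $(w,u)$, such that:*

*(a) If $V\sim Q_{w,j,u}$, then*
$$
EV=u,\qquad E\dot\ell(V,u)=\bar\alpha,\qquad E\ell(V,u)=\bar\theta+(-1)^j\bar c\,w^2J^{-\gamma}.
$$

*(b) $dQ_{w,j,u_j}/dB_w=1+H_w(v,j)$, where $H_w(v,\cdot)$ is a polynomial of degree at most three and $|H_w(v,j)|\le C_0w$.*

*(c) $\mathrm{TV}(Q_{w,j,u},Q_{w,j,u_j})\le C_0|u-u_j|$.*

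*(d) $Q_{w,j,u}$ has density at least $1/4$ on $[1/2,1]$. For absolute loss it has a density bounded by one.*

*Proof.* For $i=0,1,2$, define the partial moments
$$
S_i^\pm(Q,u)=\int_{\pm(v-u)>0}|v-u|^i\,Q(dv).
$$
Let $T_\pm=\{v:1/2\le\pm v\le1\}$. For $w>0$, put $\omega=\pi J/w$ and $s=w\mp u$. Note that $\omega w$ is a multiple of $2\pi$.

*Base law for asymmetric loss.* Let $B_w$ have density $1/2$ on $T_+\cup T_-$ and density $(1+\sin\omega v)/(4w)$ on $[-w,w]$. For $w=0$, replace the latter part by mass $1/2$ at zero. For $w>0$ and $|u|\le w$, integration gives
$$
\begin{aligned}
S_1^\pm(B_w,u)&=\frac3{16}\mp\frac u4+\frac{s^2}{8w}\mp\frac1{4w}\Big(\frac s\omega-\frac{\sin\omega s}{\omega^2}\Big),\\
S_2^\pm(B_w,u)&=\frac7{48}\mp\frac{3u}8+\frac{u^2}4+\frac{s^3}{12w}\mp\frac1{4w}\Big(\frac{s^2}\omega-\frac{2-2\cos\omega s}{\omega^3}\Big).
\end{aligned}
$$
For these two orders, set the targets
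$$
\tau_1^\pm=\frac3{16},\qquad \tau_2^\pm=\frac7{48}\mp\frac{(-1)^jw^2}{2\pi^3J^3}.
$$

*Base law for absolute loss.* Let $B_w$ have density $\tfrac12[1-\cos(\omega v)\mathbf 1\{|v|\le w\}]$ on $[-1,1]$, with $B_0$ uniform. For $w>0$ and $|u|\le w$,
$$
S_0^\pm(B_w,u)=\frac{1\mp u}2-\frac{\sin\omega s}{2\omega},\qquad
S_1^\pm(B_w,u)=\frac{(1\mp u)^2}4-\frac{1-\cos\omega s}{2\omega^2}.
$$
For these two orders, set the targets
$$
\tau_0^\pm=\frac12,\qquad\tau_1^\pm=\frac14+\frac{(-1)^jw^2}{2\pi^2J^2}.
$$

*Adjustment in the tails.* In either case, put $b_i^\pm=\tau_i^\pm-S_i^\pm(B_w,u)$ for the two targeted orders, and $b_i^\pm=0$ for the remaining order. Let $h_\pm$ be the unique polynomial of degree at most two with
$$
\int_{T_\pm}|v-u|^ih_\pm(v)\,dv=b_i^\pm,\qquad i=0,1,2.
$$
Since $|v|=|v-u|\pm u$ on $T_\pm$, these equations are equivalent to
$$
\int_{T_\pm}|v|^ih_\pm(v)\,dv=\sum_{l\le i}\binom il(\pm u)^{i-l}b_l^\pm. \tag{S1}
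$$
Thus $h_\pm$ is a fixed linear function of the right sides of (S1). Define $Q_{w,j,u}$ by adding $h_\pm$ to the density of $B_w$ on $T_\pm$.

At $u=u_j$ we have $\sin\omega s=0$ and $\cos\omega s=(-1)^j$. The alternating terms cancel those in the targets. Hence $b_i^\pm$ is a polynomial in $j/J$ of degree at most $i+1$, with coefficients bounded by $Cw$. For $w=0$ it vanishes. By (S1), $h_\pm(v)$ is cubic in $j/J$ with coefficients bounded by $Cw$. This gives (b), with $H_w=2h_\pm$ on $T_\pm$ and zero elsewhere.

For the targeted orders, $S_i^\pm(B_w,u)$ is Lipschitz in $u$ with an absolute constant. This is immediate for $i\ge1$, and follows from the density bound for $i=0$. Moving from $u_j$ to $u$ therefore changes $h_\pm$ by at most $C|u-u_j|$ uniformly, which gives (c). Choose $w_0$ small enough that $|h_\pm|\le1/4$ throughout. Then $Q_{w,j,u}$ is nonnegative and (d) holds.

Finally, $b_0^++b_0^-=0$, so the total mass is one. The mean is $u$ because $\tau_1^+=\tau_1^-$. For asymmetric loss, the expected derivative is $2\kappa\tau_1^-$ and the risk is $\tau_2^++(1+\kappa)\tau_2^-$. For absolute loss, they are $\tau_0^--\tau_0^+$ and $\tau_1^++\tau_1^-$. Substitution gives (a). ∎

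**Lemma S2 (Lattice bound).** *Put $c_1=1/(40C_0^2)$. Let $\mu$ be a design and let $A_1,\dots,A_k$ be disjoint measurable sets, with $k\le n$. Let $f_0:\mathcal X\to[-1,1]$ and $w:\mathcal X\to[0,w_0]$ be measurable, with $w=0$ outside $\bigcup_iA_i$ and*
$$
n\int_{A_i}w^2\,d\mu\le c_1J\qquad\text{for all }i.
$$
*For $\mathbf j\in\{-J,\dots,J\}^k$, write $j(x)=\sum_ij_i\mathbf 1_{A_i}(x)$. Suppose that for each $\mathbf j$ some $f_{\mathbf j}\in\mathcal F$ satisfies*
$$
|f_{\mathbf j}(x)-f_0(x)-w(x)j(x)/J|\le n^{-2}\quad\text{for }\mu\text{-almost every }x.
$$
*Set $\Delta=\bar cJ^{-\gamma}\int w^2d\mu$. For $n\ge n_0$, there are two priors on laws in $\mathcal P_\ell(\mathcal F)$ with design $\mu$ and representer $\bar\alpha$, supported respectively on $\theta=\bar\theta+\Delta$ and $\theta=\bar\theta-\Delta$. Their mixture laws $\mathbb M_\pm$ for $2n$ observations satisfy $\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le C/n$. The minimax absolute error in this submodel is at least $\Delta/2$.*

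*Proof.* Define $P_{\mathbf j}$ by $X\sim\mu$ and $Y=f_0(X)+V$, where
$$
V\mid X=x\ \sim\ Q_{w(x),\,j(x),\,f_{\mathbf j}(x)-f_0(x)} .
$$
Both losses are translation invariant. By Lemma S1, this law belongs to the model, with mean $f_{\mathbf j}$ and representer $\bar\alpha$. Its risk is $\bar\theta+\Delta$ if all $j_i$ are even, and $\bar\theta-\Delta$ if all are odd.

Let $\pi_+$ and $\pi_-$ put mass $2^{1-2J}\binom{2J}{J+j}$ on the even and odd integers $|j|\le J$, respectively. A finite difference of order $2J$ annihilates polynomials of lower degree, so $\pi_+$ and $\pi_-$ agree on those polynomials. Draw the $j_i$ independently from $\pi_+$ or from $\pi_-$.

By Lemma S1(c), replacing each conditional law by its version at the exact lattice point changes either mixture by at most $2C_0/n$ in total variation. Make this replacement and condition on all predictors. Outcomes in different sets $A_i$ are then independent, and outcomes outside these sets have the same law under both priors.

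Fix $i$ and let $I=\{t:X_t\in A_i\}$. Relative to $\bigotimes_{t\in I}B_{w(X_t)}$, the two conditional mixture densities differ by
$$
D_i=\sum_{S\subseteq I}\int\prod_{t\in S}H_{w(X_t)}(V_t,j)\,(\pi_+-\pi_-)(dj).
$$
Terms with $3|S|<2J$ vanish. Distinct terms are orthogonal, since each $H_w(\cdot,j)$ has mean zero under $B_w$. The squared norm of the term for $S$ is at most $4\prod_{t\in S}C_0^2w(X_t)^2$. Averaging over the predictors gives
$$
E\|D_i\|_2^2\le4\sum_{r\ge2J/3}\binom{2n}r\Big(C_0^2\int_{A_i}w^2d\mu\Big)^r
\le4\sum_{r\ge2J/3}\Big(\frac{eJ}{20r}\Big)^r\le4\sum_{r\ge2J/3}4^{-r}.
$$
The expected total variation distance within $A_i$ is therefore at most $2^{1-J/2}\le2n^{-2}$. Summing over $i$ proves the bound on $\mathrm{TV}(\mathbb M_+,\mathbb M_-)$.

For any estimator, the two Bayes absolute errors sum to at least $2\Delta\{1-\mathrm{TV}(\mathbb M_+,\mathbb M_-)\}$. This proves the last assertion. ∎

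## S2 From learning error to boxes

Let $\mathcal M_n(\mathcal F,\varepsilon)$ be the largest number of functions in $\mathcal F$ at pairwise empirical $L^2$ distance greater than $\varepsilon$, maximized over samples of $n$ predictor values. The next lemma is a convenient form of known entropy bounds (Yang and Barron, 1999; Rakhlin et al., 2017). Its proof uses exponential weights (Cesa-Bianchi and Lugosi, 2006).

**Lemma S3 (Learning from empirical covers).** *For every $\varepsilon>0$,*
$$
\mathcal L_n(\mathcal F)\le\varepsilon^2+18n^{-1}\log\mathcal M_n(\mathcal F,\varepsilon).
$$

*Proof.* Scan the countable subclass in a fixed order. Keep each function whose empirical distance from all those already kept exceeds $\varepsilon$. The resulting set $\mathcal N$ depends measurably on the predictors alone. It has at most $\mathcal M_n(\mathcal F,\varepsilon)$ elements and covers $\mathcal F$ at radius $\varepsilon$.

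Let $\hat y_t$ be the average of $g(X_t)$ over $g\in\mathcal N$, with weights proportional to $\exp[-\sum_{r<t}\{Y_r-g(X_r)\}^2/18]$. The map $z\mapsto\exp\{-(y-z)^2/18\}$ is concave for $|y-z|\le3$. Applying Jensen's inequality at each date and multiplying gives
$$
\sum_t(Y_t-\hat y_t)^2\le\min_{g\in\mathcal N}\sum_t\{Y_t-g(X_t)\}^2+18\log|\mathcal N| .
$$
Given all predictors and the earlier outcomes, $Y_t$ has mean $m(X_t)$. Comparing with the element of $\mathcal N$ nearest to $m$ yields
$$
\sum_tE\{\hat y_t-m(X_t)\}^2\le n\varepsilon^2+18\log\mathcal M_n(\mathcal F,\varepsilon).
$$

Let $\hat f_t(x)$ be the value of $\hat y_t$ when the whole construction is run with $x$ in place of $X_t$. This function is independent of $X_t$, so $E\|\hat f_t-m\|_{P_X}^2=E\{\hat y_t-m(X_t)\}^2$. The average $n^{-1}\sum_t\hat f_t$ has the required risk. ∎

Say that a class *contains a box of dimension $d$ and side $\delta$* if there are distinct points $x_1,\dots,x_d$ and intervals $[a_i,a_i+\delta_i]\subseteq[-1,1]$, with $\delta_i\ge\delta$, having the following property. For each $\sigma\in\{0,1\}^d$, some member $\psi_\sigma$ satisfies
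$$
|\psi_\sigma(x_i)-a_i-\sigma_i\delta_i|\le n^{-2}\qquad\text{for all }i.
$$
Unlike shattering, this requires nearly exact values.

**Lemma S4 (Large packings contain boxes).** *Let $n\ge2$, $1/n\le\varepsilon<1$, and $M=\mathcal M_n(\mathcal G,\varepsilon)$.*

*(a) If $\mathcal G$ is convex, it contains a box of side $c\varepsilon$ and dimension at least $c\log M/\log n$.*

*(b) Any $\mathcal G$ contains a box of side $\varepsilon/2$ and dimension $d$, with $d+1\ge c\log M/\log^2n$.*

*Proof.* (a) By (F1) at radius $\varepsilon/2$, the class $c\varepsilon$-shatters a set of the stated size, with levels $h\in\mathbb R^d$. For any $v\in\mathbb R^d$, the witness for the signs of $v$ satisfies
$$
\sum_iv_if(x_i)\ge\langle v,h\rangle+c\varepsilon\|v\|_1.
$$
By the separating hyperplane theorem, the convex hull of the $2^d$ witness vectors contains $h+[-c\varepsilon,c\varepsilon]^d$. Convexity of $\mathcal G$ completes the proof.

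(b) We adapt the counting argument of Alon et al. (1997), recording both values at each point. Take $M$ separated functions and round their values at the sample points to the nearest multiple of $n^{-2}$. Any two resulting vectors differ by at least $\varepsilon/2$ at some point.

A *split* is a triple $(x,a,b)$, consisting of a sample point and grid values with $b-a\ge\varepsilon/2$. There are at most $W=9n^5$ splits. A collection of vectors *realizes* a set of splits at distinct points if every choice of one of the two values at each point occurs in the collection.

We claim that any collection of at least $(3W)^r$ of our vectors realizes at least $2^r$ sets. For $r=0$, it realizes the empty set. For $r\ge1$, form disjoint pairs, whose number is at least a third of the size of the collection. Each pair determines a split, so one split $(x,a,b)$ serves at least $(3W)^{r-1}$ pairs. By induction, the subcollections taking the values $a$ and $b$ at $x$ each realize at least $2^{r-1}$ sets, none of which involves $x$. The full collection realizes every such set. It also realizes each set common to both subcollections with $(x,a,b)$ added. This gives at least $2^r$ sets and proves the claim.

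If the largest realized set has $d$ elements, there are at most $(W+1)^d$ realized sets. Taking $r=\lfloor\log M/\log(3W)\rfloor$ gives
$$
\log M\le\{d\log_2(W+1)+1\}\log(3W).
$$
A realized set of $d$ splits is the required box. ∎

## S3 Proofs of the main results

**Proof of Theorem 1.**

*Upper bound.* Fit a nearly minimax learner on the first $n$ observations and truncate it to $[-1,1]$. Average the bounded score in (2) over the remaining observations. Its conditional standard deviation is at most $Cn^{-1/2}$, and (2) bounds its conditional bias.

*The term $n^{-1/2}$.* Use a one-point design and a fixed member of the class. Give $Y-m(X)$ the density $\{1+a\,h(|v|)\}/2$ on $[-1,1]$. Here $h$ is the Legendre polynomial of degree $\gamma-1$ on $[0,1]$, normalized so that $|h|\le1$.

The residual mean is zero by symmetry. The representer does not depend on $a$: for asymmetric loss this follows from $\int_0^1vh(v)\,dv=0$, and for absolute loss from symmetry. The risk is affine in $a$ with nonzero slope. For $a=0$ and $a=(16n)^{-1/2}$, the chi-squared divergence between the sample laws is at most $e^{1/8}-1$. The two-point bound gives $\mathcal R_{2n}\ge cn^{-1/2}$.

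It remains to prove $\mathcal R_{2n}\ge c\Delta_n$ when $\Delta_n\ge n^{-1/2}$.

*Finding a box.* Write $L=\mathcal L_n(\mathcal F)\le1$ and $\varepsilon=(L/2)^{1/2}$. Lemma S3 gives
$$
\log\mathcal M_n(\mathcal F,\varepsilon)\ge nL/36 .
$$
In the convex case, put $\mathcal G=\mathcal F$. Lemma S4(a) supplies a box of side $c\sqrt L$ and dimension at least $cnL/\log n$.

In the second case, approximate each of the $K$ members within $\varepsilon/4$ using a maximal separated set. Round each weight down to a multiple of $\varepsilon/(4K)$. The total error is at most $\varepsilon/2$, so
$$
\mathcal M_n(\mathcal F,\varepsilon)\le\{(1+4K/\varepsilon)\,\mathcal M_n(\mathcal G,\varepsilon/4)\}^K .
$$
Since $L/K\ge n^{-1/2}$, we have $\log(1+4K/\varepsilon)\le C\log n$. Hence $\log\mathcal M_n(\mathcal G,\varepsilon/4)\ge cnL/K$ for large $n$. Lemma S4(b) supplies a box in $\mathcal G$ of side $c\sqrt L$ and dimension at least $cnL/(K\log^2n)$.

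Discard points if necessary. In both cases $\mathcal G$ contains a box of dimension $d$ and side $\delta$ with
$$
2\le d\le n,\qquad\min(\delta^2,\ dJ/n)\ge c\Delta_n\log^\gamma n. \tag{S2}
$$

*Building the lattice.* For $i<d$, set
$$
A_i=\{x_i\},\qquad w(x_i)=w_0\delta_i/2,\qquad f_0(x_i)=a_i+w(x_i).
$$
Set $w(x_d)=0$ and $f_0(x_d)=a_d$, and let both functions vanish elsewhere.

Let $R=\lceil\log_2(2J+1)\rceil$ and $\eta=w_0/(2J)$. Given $\mathbf j\in\{-J,\dots,J\}^{d-1}$, write $J+j_i=\sum_{l=0}^{R-1}2^l\sigma_{l,i}$ in binary, and put $\sigma_{l,d}=0$. Define
$$
f_{\mathbf j}=\sum_{l=0}^{R-1}\eta2^l\psi_{\sigma_l}+\{1-\eta(2^R-1)\}\psi_{0}.
$$
Because $\eta(2^R-1)\le2w_0<1$, this is a convex combination of $R+1\le\log_2\log_2n+6$ members of $\mathcal G$. It therefore belongs to $\mathcal F$ in both cases. At $x_i$ with $i<d$, it is within $n^{-2}$ of
$$
a_i+\delta_i\eta(J+j_i)=f_0(x_i)+w(x_i)j_i/J.
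$$
At $x_d$, it is within $n^{-2}$ of $f_0(x_d)$.

*Choosing the design.* Put $\beta=\min(\delta^2/d,\ c_1J/n)$. Give $x_i$ mass $\beta/\delta_i^2\le1/d$ for $i<d$, and give the remaining mass to $x_d$. Then $\int_{A_i}w^2d\mu=\beta w_0^2/4$, so Lemma S2 applies. By (S2), its separation satisfies
$$
\Delta=\bar cJ^{-\gamma}(d-1)\beta w_0^2/4\ge c\Delta_n .
$$
This proves (3). ∎

**Proof of Corollary 1.** Use the priors just constructed, with $\theta_\pm=\bar\theta\pm\Delta$. A level-$\tau$ test rejects with probability at most $\tau$ under $\mathbb M_-$, and hence at most $\tau+C/n$ under $\mathbb M_+$. A valid interval contains both $\theta_-$ and $\theta_+$ with probability at least $1-2\tau-C/n$ under $\mathbb M_-$. Each conclusion then holds for at least one law in the relevant mixture.

For the variance, the oracle score is $\ell(v,u)+\bar\alpha(v-u)$ with $|u|\le1/4$. On $[1/2,1]$ its slope in $v$ is at least $1/2$, and the conditional density is at least $1/4$. Its conditional variance is therefore bounded below. ∎

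**Proof of Theorem 2.**

*Entropy from learnability.* This step follows the local packing argument of Yang and Barron (1999). Fix a finitely supported design $\mu$ and $0<\varepsilon\le1$. Suppose $f_1,\dots,f_M\in\mathcal F$ are more than $\varepsilon$ apart in $L^2(\mu)$ and lie in a ball of radius $2\varepsilon$. Let $Y\in\{-2,2\}$ have conditional mean $f_i$. The Kullback–Leibler divergence between two such laws is at most $\|f_i-f_j\|_\mu^2/3\le6\varepsilon^2$.

By (4), some $N\le C_A\varepsilon^{-4}\log^{-4}(e/\varepsilon)$ has $\mathcal L_N<\varepsilon^2/8$. By Markov's inequality, selecting the $f_i$ nearest to a nearly minimax learner identifies the index with probability at least $1/2$. Fano's inequality gives
$$
\log M\le12N\varepsilon^2+2\log2\le C_A\varepsilon^{-2}\log^{-4}(e/\varepsilon).
$$
Apply this successively at radii $1,1/2,1/4,\dots$. The logarithm of the covering number of $\mathcal F$ at radius $2^{-l}$ is at most $C_A4^l(1+l)^{-4}$, uniformly in $\mu$. The integral in (F2) is thus finite. For every fixed bounded function $H$,
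$$
E\sup_{f\in\mathcal F}|(\mathbb P_n-P)\{H(X,Y)f(X)\}|\le C_A\|H\|_\infty n^{-1/2}. \tag{S3}
$$

*The estimator.* Split the data into three blocks of size $n$, and write $\mathbb E_2,\mathbb E_3$ for averages over the last two. On the first block, fit $\hat f$ with values in $[-1,1]$ and risk at most $\mathcal L_n+1/n$. Put $H=\dot\ell\{Y,\hat f(X)\}$, and let the integer $C_\ell$ bound $|H|$.

Choose weights $\lambda_t\in[-C_\ell,C_\ell]\cap n^{-1}\mathbb Z$ for the third block to minimize
$$
D(\lambda)=\sup_{f\in\mathcal F}|\mathbb E_3(\lambda f)-\mathbb E_2(Hf)|,
$$
breaking ties in a fixed order. The minimizer $\hat\lambda$ does not use outcomes from the third block. Define
$$
\hat\theta=\mathbb E_2\{\ell(Y,\hat f)-H\hat f\}+\mathbb E_3(\hat\lambda Y).
$$

*Its error.* Condition on the first block and put $a(X)=E(H\mid X)$. Then $P(af)=P(Hf)$ for every $f$. Compare $\hat\lambda$ with the rounded weights $a(X_t)$ and apply (S3) twice. This gives $ED(\hat\lambda)\le C_An^{-1/2}$. Since $m\in\mathcal F$,
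$$
|\hat\theta-\theta|\le\big|\mathbb E_2\{\ell(Y,\hat f)+H(m-\hat f)\}-\theta\big|+\big|\mathbb E_3\{\hat\lambda(Y-m)\}\big|+D(\hat\lambda).
$$
Taylor's formula for the conditional risk, expanded at $\hat f$, bounds the expectation of the first term by $C(\mathcal L_n+n^{-1/2})$. Given the first two blocks and all predictors, the second term averages independent, centered, bounded variables. Its expectation is at most $Cn^{-1/2}$. Condition (4) completes the proof. ∎

Corollary 2 follows directly from Theorems 1 and 2.

## S4 Proofs for the forecasting classes

**Proof of Corollary 3.** The Hölder ball has uniform-norm entropy at most $C\varepsilon^{-p/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Lemma S3 and Theorem 1 give the upper bound. The two-point argument for $n^{-1/2}$ works with the uniform design and $m=0$.

For the other term, partition $[0,1]^p$ into cubes $A_i$ of side $h=1/\lceil n^{1/(2s+p)}\rceil$, with centers $x_i$. Take $f_0=0$ and $w(x)=c_2h^s\varphi\{(x-x_i)/h\}$ on $A_i$. Here $\varphi$ is a nonzero, nonnegative smooth function supported in $(-1/2,1/2)^p$.

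For small $c_2$, we have $w\le w_0$, and every function $\sum_it_iw\mathbf 1_{A_i}$ with $|t_i|\le1$ lies in the ball. For large $n$, there are at most $n$ cubes and $n\int_{A_i}w^2\le C\le c_1J$. Since $\int w^2\asymp n^{-2s/(2s+p)}$, Lemma S2 gives the lower bound.

The statement for $\kappa=0$ is classical. In that case $\theta=EY^2-\int m^2$. Let $\Pi$ be the projection kernel onto a space of piecewise polynomials of degree $\lfloor s\rfloor$ on a regular grid, with dimension $k\asymp n$. The U-statistic with kernel $Y_1\Pi(X_1,X_2)Y_2$ estimates $\int m^2$ with bias $O(k^{-2s/p})$ and variance $O(n^{-1}+kn^{-2})$. ∎

**Proof of Proposition 1.** Write $\varepsilon=n^{-1/8}$ and $k=\lceil n^{3/4}\rceil$. The zero forecast gives $\mathcal L_n\le\varepsilon^2$. Under the uniform design with $Y=\pm2$, changing one sign in $\mathcal V_n$ produces sample laws with divergence at most $4n\varepsilon^2/(3k)\le4/3$. Assouad's lemma gives $\mathcal L_n\ge c\varepsilon^2$ for both classes.

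*Estimating polynomial terms.* Let $\mu_x$ be the known design probabilities, discarding points of mass zero. Split the sample into blocks $0,\dots,D$, each of size $N=\lfloor2n/(D+1)\rfloor$, with averages $\mathbb E_l$. For $1\le i\le D$, a bounded function $h$ and a set $S\subseteq\mathcal X$, define
$$
\Pi_i(x)=\prod_{l=1}^i\frac{\mathbb E_l(Y\mathbf 1\{X=x\})}{\mu_x},\qquad
U_i(h,S)=\mathbb E_0\{h(Y)\mathbf 1_S(X)\Pi_i(X)\}.
$$
Then $U_i(h,S)$ is unbiased for $E\{h(Y)m(X)^i\mathbf 1_S(X)\}$.

Put $v_x=\varepsilon^2+4/(N\mu_x)$. Independence of the blocks gives
$$
E\Pi_i(x)^2\le v_x^i,\qquad\operatorname{var}\Pi_i(x)\le\frac{4i\,v_x^{i-1}}{N\mu_x}.
$$
For $x\ne x'$, we have $E\Pi_i(x)\Pi_i(x')=(1-1/N)^im(x)^im(x')^i$, so the covariance is at most $i\varepsilon^{2i}/N$ in absolute value. Decomposing the variance conditionally on blocks $1,\dots,D$ yields
$$
\operatorname{var}U_i(h,S)\le\frac{Ci\|h\|_\infty^2}N\sum_{x\in S}\mu_x(v_x^{i-1}+v_x^i). \tag{S4}
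$$
In particular, $\operatorname{var}U_1(h,\mathcal X)\le C\|h\|_\infty^2/N$ when $k\le N$. Terms of degree zero are estimated by sample means.

*Part 1.* Write $\ell(y,z)=\ell(y,0)+\dot\ell(y,0)z+r(y,z)$. The contributions of the first two terms can be estimated with error $O(N^{-1/2})$.

Apply $\mathcal J_D$ from (F3) to $t\mapsto r(y,\varepsilon t)$, and call the result $\sum_{i\le D}h_i(y)t^i$. Since $|r(y,\varepsilon t)|\le C\varepsilon$, we have $\|h_i\|_\infty\le C\varepsilon3^D$. The derivative of $t\mapsto E\{r(Y,\varepsilon t)\mid X\}$ is bounded and Lipschitz, with constants $C\varepsilon^2$. Because $\mathcal J_D$ commutes with conditional expectation,
$$
\Big|E\Big\{r(Y,m)-\sum_{i\le D}h_i(Y)(m/\varepsilon)^i\ \Big|\ X\Big\}\Big|\le C\varepsilon^2/D^2 .
$$

Let $S=\{x:\mu_x\ge1/(kD^2)\}$. Its complement has mass at most $D^{-2}$, so omitting $r$ there adds bias at most $C\varepsilon^2/D^2$.

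Take $D=\lfloor\log n/(20\log\log n)\rfloor$. On $S$, we have $v_x\le C\varepsilon^2D^3\le1$ for large $n$. By (S4),
$$
\operatorname{var}\{\varepsilon^{-i}U_i(h_i,S)\}\le(CD)^{3D}/n\le n^{-17/20}.
$$
The same bound holds for the term of degree zero. The sum of these standard deviations is $o(\varepsilon^2/D^2)$, which proves the first part.

*Part 2.* For $z=\pm\varepsilon$, we can write $\ell(y,z)=h_0(y)+h_1(y)z$. Both coefficients are bounded, because the loss is Lipschitz on the relevant range. Apply (S4) with $D=1$.

*Part 3.* For $\kappa=0$, use $\theta=EY^2-E\{Ym(X)\}$ and $D=1$. For $\kappa>0$ with bounded densities, the conditional risk has the Lipschitz second derivative $2+2\kappa\Pr(Y<z\mid X)$. Hence
$$
\theta=E\big[\ell(Y,0)+\dot\ell(Y,0)m+(1+\kappa\mathbf 1\{Y<0\})m^2\big]+O(\varepsilon^3).
$$
Take $D=2$ and estimate the quadratic term only on $S=\{x:\mu_x\ge1/n\}$. The omitted part is $O(\varepsilon^2k/n)=O(\varepsilon^4)$. Since $v_x\le C$ on $S$, (S4) gives variance $O(1/n)$. The total error is $O(\varepsilon^3)=O(n^{-3/8})$. ∎

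## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44, 615–631.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Blais, E., Ferreira Pinto Jr., R. and Harms, N. (2021). VC dimension and distribution-free sample-based testing. *Proceedings of STOC*.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

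Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Escanciano, J. C. and Parra, R. (2024). Extending the scope of inference about predictive ability to machine learning methods. arXiv:2402.12838.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

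Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152, 37–55.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer.

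Quaini, A. (2026). Orthogonal inference for machine learning forecasts. arXiv:2611.33187.

Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23, 789–824.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27, 1564–1599.
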